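# The Exact Computational Power of Feedback in Generic Neural Circuits

Claude

*Autonomous unpublished manuscript*

**Maass, Joshi, and Sontag showed that feedback enables certain circuits of $N$ neurons to reproduce exactly the response of any $N$th order differential equation to a time-varying input. We determine how far this result extends to generic circuits. We consider firing-rate circuits with activation function tanh, arbitrary wiring, any number of feedback lines, and generic weights on the existing connections. The highest order that smooth memoryless feedback can simulate exactly, for bounded signals and any prescribed finite time, equals a graph invariant that we call the linking depth. It is the maximum, over sets of neurons that can be joined to the feedback lines by disjoint paths, of the least total length of such paths. Up to this order every equation can be simulated. Beyond it none can, even for short times, small inputs, and arbitrary readouts. Each state variable added to the feedback loop raises the limit by exactly one. For $m$ linearly independent additive feedback lines and almost every fully connected weight matrix, the limit is $\min(N,2m)$. The proofs combine Ax's theorem on exponential functions with the theory of disjoint paths.**

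## Author Summary

Feedback can turn a fixed neural circuit into a programmable analog computer. How large is that computer? For specially chosen circuits, it has one state variable per neuron. We show that for typical weights in a standard rate model, the size of the computer that can be emulated exactly depends only on the wiring. With one feedback line, it is the number of synapses between that line and the most distant neuron it reaches. Dense connectivity keeps this number small, however many neurons the circuit has.

## Introduction

Maass, Joshi, and Sontag [1] proved that a feedback linearizable system of dimension $n$, equipped with suitable memoryless feedback and readout functions, can simulate any $n$th order differential equation with an external input. They proposed this as a principle for computation in generic cortical circuits. They verified its hypothesis for uncoupled linear neurons, showed that it can fail for three coupled neurons, and remarked that additional feedback lines relax the restrictions. This leaves a quantitative question: which order can a circuit with given wiring, given feedback lines, and typical weights simulate?

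Later universality theorems for recurrent networks, such as [2,3], concern approximation by networks that grow with the required accuracy. The closest results on exact simulation come from control theory. Marino [4] computed the largest linearizable subsystem of a given control-affine system under invertible static feedback. Noninvertible feedback can achieve more [5]. Sluis [6] and Rouchon [7] found a geometric obstruction to full linearization by dynamic feedback, and Rouchon deduced that such linearizability is nongeneric among all smooth systems. Genericity in that function space says nothing about a family with finitely many parameters, such as neural circuits with fixed wiring.

A second line of work starts from prescribed outputs. Their relative degrees are related to shortest paths [8], and for linear systems their generic structure at infinity is given by shortest families of disjoint paths [9,10]. This does not limit simulation, where the readout is free. Indeed, the linear circuit of [1] has order $N$, although every neuron is one synapse from the feedback line.

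We show that for generic tanh circuits the disjoint paths do impose a limit, and that this limit is attained. The result covers every wiring diagram and all smooth feedback, including noninvertible feedback and feedback with internal state. The theorems are stated in Results and proved in Materials and Methods.

## Results

### Theoretical Analysis

We consider circuits with neurons $V=\{1,\dots,N\}$ and a set $I$ of $m$ feedback lines:

$$x_i'=-\lambda_i x_i+\sigma\Big(\sum_{j\in V}a_{ij}x_j+\sum_{r\in I}b_{ir}v_r\Big),\qquad i\in V. \tag{1}$$

Here $\sigma=\tanh$, and the $\lambda_i>0$ are arbitrary. For $m=1$ this is Equation 1 of [1]. The *wiring diagram* is the directed graph on $I\cup V$ with an edge $j\to i$ or $r\to i$ for each nonzero weight $a_{ij}$ or $b_{ir}$. The weights are *generic* if the nonzero ones are algebraically independent over $\mathbb Q$. This holds with probability one if they are drawn from a joint density.

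As in [1], the systems to be simulated are

$$z^{(n)}=G(z,z',\dots,z^{(n-1)})+u(t), \tag{2}$$

with $G$ smooth ($C^\infty$). Write $\mathbf z=(z,\dots,z^{(n-1)})$. A *feedback with $q$ internal variables* has the form

$$v=K(x,\xi,u),\qquad \xi'=\kappa(x,\xi,u),\qquad \xi\in\mathbb R^q,$$

with $K$ and $\kappa$ smooth. The memoryless feedback of [1] is the case $q=0$. A *readout* is any function $h(x,\xi)$.

The closed loop *simulates Equation 2 with amplitude $\rho$ up to time $\tau$* if, for each $\mathbf z(0)$ of norm at most $\rho$, it has an initial state with the following property. For every piecewise continuous input with $|u|\le\rho$, the solution exists and satisfies

$$h(x(t),\xi(t))=z(t)$$

for as long as $t\le\tau$ and $|\mathbf z|$ has not exceeded $\rho$. The construction in [1] has this property after its start-up phase.

A *linking* to a set $O\subseteq V$ is a family of $|O|$ vertex-disjoint directed paths that start at feedback lines and end at the neurons of $O$. Its *length* is the number of neurons on it. Let $\operatorname{dist}(O)$ be the least length of a linking to $O$, or $\infty$ if there is none. The *linking depth* of the circuit is

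$$D=\max\{\operatorname{dist}(O): O\subseteq V,\ \operatorname{dist}(O)<\infty\}.$$

**Theorem 1.** *Let the circuit of Equation 1 have generic weights and linking depth $D$. Let $n\ge1$ and $q\ge0$.*

*(a) If $n\le D+q$, then for every smooth $G$ and all finite $\rho,\tau$, some feedback with $q$ internal variables and some smooth readout simulate Equation 2 with amplitude $\rho$ up to time $\tau$.*

*(b) If $n>D+q$, then no feedback with $q$ internal variables and no readout simulate Equation 2, for any $G$ and any $\rho,\tau>0$.*

*Moreover, (a) holds with $\tau=\infty$ once a sufficiently large constant, depending only on the circuit, is added to all $\lambda_i$.*

The examples in [1] use additive feedback:

$$x'=-\Lambda x+\sigma(Ax)+Bv,\qquad \Lambda=\operatorname{diag}(\lambda_i). \tag{3}$$

We say that a circuit has *order $d$* if statements (a) and (b) hold for it with $d$ in place of $D$.

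**Theorem 2.** *(a) Suppose that each line in Equation 3 contacts exactly one neuron, that these neurons are distinct, and that the nonzero entries of $A$ are generic. Then the order of the circuit is its linking depth.*

*(b) For every $\Lambda$, every $N\times m$ matrix $B$ of rank $m$, and almost every $A\in\mathbb R^{N\times N}$, the circuit of Equation 3 has order $\min(N,2m)$.*

Thus a generic fully connected additive circuit needs $\lceil n/2\rceil$ memoryless feedback lines to simulate any one equation of order $n$, regardless of its size. If $N\ge n$, the same number of lines suffices for all equations of that order.

Theorem 1 also restricts approximate simulation. The error can tend to zero only if the feedback, the readout, or the initial state degenerates.

**Corollary 3.** *In the situation of Theorem 1(b), fix $G,\rho,\tau$. Consider a family of closed loops whose initial states are bounded, and for which $K,\kappa,h$ and each of their partial derivatives are uniformly bounded on each compact set. Then the worst-case output error for the solutions of Equation 2 with $\mathbf z(0)=0$ is bounded away from zero on this family.*

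The proof of Theorem 1(b) starts from a counting argument. Simulation forces at least $n-q$ independent relations between the differentials of the firing rates and those of the simulated variables. Differentiating such a relation in time gives a linear identity between sigmoids along a curve. This step is in the spirit of [6,7]. Linear independence of sigmoids along straight lines is a classical tool [11], but here the curve is chosen by the feedback, and identities do occur. We use Ax's theorem [12] to show that they are never degenerate. This lets us remove neurons in layers and convert the relations lost in each layer into disjoint paths that must visit that layer.

For Theorem 1(a), we join the paths of a linking into a single chain of integrators. Interactions between the paths are handled by Pryce's method for differential-algebraic equations [13].

### Applications to Specific Wiring Diagrams

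In the following examples the feedback is memoryless.

*One line.* Here $D$ is the largest finite distance from the line to a neuron. A generic circuit therefore has the full order $N$ exactly when there is one neuron at each distance $1,\dots,N$. The three-neuron example in [1] has $D=3$ when its parameter $a$ vanishes and $D=2$ otherwise. This agrees with the Lie bracket computation given there, in which $a=1$ is an exceptional value.

*Exceptional weights.* By [1], Equation 3 with one line, $A=0$, distinct $\lambda_i$, and nonzero $b_i$ has order $N$. By Theorem 2(b), almost every perturbation of $A$, however small, reduces the order to $\min(N,2)$.

*A second line can be worth almost the whole circuit.* Let $N\ge4$, and take a chain $1\to2\to\dots\to N-1$ with a line contacting neuron 1. Let neuron $N$ receive input from neuron 1 and contact all the others. Then $D=3$. Now add a line that contacts only neuron $N$. The only linking to $\{N-1,N\}$ uses every neuron, so $D=N$.

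In dense random diagrams, each line is worth exactly two orders.

**Corollary 4.** *Fix $m$ and $0<p<1$. Include each possible connection in Equation 1 independently with probability $p$, and give the connections generic weights. With probability tending to one as $N\to\infty$, the circuit has order $2m$.*

Indeed, a binomial tail bound shows that with high probability every line reaches every neuron through at least $2m$ different intermediate neurons. A greedy choice then gives $\operatorname{dist}(O)\le2|O|$ whenever $|O|\le m$. With high probability there are also $m$ neurons that no line contacts, and for this set equality holds.

## Discussion

For generic tanh circuits, the universality theorem of [1] extends exactly as far as the linking depth. The threshold does not depend on the simulated dynamics: the linear equation $z^{(n)}=u$ is as hard as any other equation of order $n$. It also does not depend on the time constants, although their diversity is what makes the linear example of [1] work. Additional synapses can lower the order, because they create shortcuts.

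These conclusions concern exact simulation of systems with analog input in continuous time. They do not restrict the finite state machine emulation in [1], and they make no claim about its spiking models. Corollary 3 gives no rate, and it would be interesting to know how quickly the gains must grow as the error decreases. We have also not determined which circuits with weak leak attain their order for infinite time.

## Materials and Methods

**Notation.** For a line $r$, put $x_r=v_r$ and $a_{ir}=b_{ir}$. The net input of neuron $i$ is $s_i=\sum_{j\in V\cup I}a_{ij}x_j$. For $W\subseteq V$ and $S\subseteq V\cup I$, let $A[W,S]=(a_{ij})_{i\in W,j\in S}$, with rows $a_i^S$.

A rational polynomial that vanishes at generic weights vanishes identically. Hence $\operatorname{rank}A[W,S]$ is the largest size of a matching from $S$ to $W$. Also, for a rational matrix $R$, the rank of $R\,A[W,S]$ cannot be increased by changing the nonzero weights.

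### Identities between sigmoids along curves

We use the following published result.

**Theorem 5** (Ax [12, Theorem 3]). *Let $\mathbb F$ be a field of characteristic zero, and let $\Delta$ be a set of derivations of $\mathbb F$ with common field of constants $\Bbbk$. Let $y_1,\dots,y_b\in\mathbb F$ be linearly independent over $\mathbb Q$ modulo $\Bbbk$. Let $E_1,\dots,E_b\in\mathbb F^*$ satisfy $\delta E_i=E_i\,\delta y_i$ for all $\delta\in\Delta$. Then*

$$\operatorname{trdeg}_{\Bbbk}\Bbbk(y,E)\ge b+\operatorname{rank}(\delta y_i)_{\delta\in\Delta,\ i\le b}.$$

**Lemma 6.** *Let the weights be generic. Let $y(t)$ be a smooth curve in $\mathbb R^S$, and put $s_i(t)=a_i^S\cdot y(t)+\theta_i$ for $i\in W$, with arbitrary real $\theta_i$. Suppose that $W=L\sqcup W'$, where $s_i'(0)\ne0$ for $i\in L$ and $s_i$ is constant for $i\in W'$. Let $C\subseteq\mathbb R^L$ be a subspace and $\zeta(t)$ a smooth function such that*

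$$\sum_{i\in L}c_i\sigma(s_i(t))\in\operatorname{span}_{\mathbb R}\{1,\zeta(t)\}\qquad\text{for all }c\in C.$$

*Then for all sufficiently small $t\neq0$,*

$$c\in C,\quad \sum_{i\in L}c_i\sigma'(s_i)\,a_i^S\in\operatorname{span}\{a_i^S:i\in W'\}\quad\Longrightarrow\quad c=0. \tag{4}$$

*Proof.* Statement (4) says that a matrix with smooth entries has full rank. A minor with nonzero Taylor series is nonzero for small $t\ne0$. We may therefore replace all functions by their Taylor series and prove (4) over $\mathbb F=\mathbb R((t))$.

Let $c\in C\otimes\mathbb F$ satisfy the hypothesis of (4). Then there is a vector $\gamma\in\mathbb F^W$ with

$$\gamma_i=c_i\sigma'(s_i)\quad(i\in L),\qquad \gamma^{\mathsf T}A[W,S]=0.$$

*Step 1: the identity holds for every derivation.* Multiplying the last equation by $y'$ gives $\sum_Lc_i\frac{d}{dt}\sigma(s_i)=0$. On $C\otimes\mathbb F$, this linear form in $c$ is $\zeta'$ times a real linear form. Its kernel is therefore spanned by real vectors $\bar c\in C$ for which $\sum_L\bar c_i\sigma(s_i)$ is constant. Consequently $\sum_Lc_i\,\delta(\sigma(s_i))=0$ for every derivation $\delta$ of $\mathbb F$ over $\mathbb R$.

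Put $E_i=\exp(2s_i)$ and

$$\eta_i(\delta)=\frac{\delta E_i}{2E_i}-\delta s_i.$$

Since $\sigma(s_i)=(E_i-1)/(E_i+1)$, we have $\delta(\sigma(s_i))=\sigma'(s_i)\,\delta E_i/(2E_i)$. We also have $\delta E_i=0$ for $i\in W'$, and $\sum_W\gamma_i\,\delta s_i=\gamma^{\mathsf T}A[W,S]\,\delta y=0$. Hence

$$\gamma\cdot\eta(\delta)=0\qquad\text{for every }\delta.$$

*Step 2: $\gamma$ is a combination of rational relations.* Let the rows of $R$ be a basis of $\{k\in\mathbb Q^W:k\cdot s\text{ is constant}\}$. Then $R\,\eta(\delta)=0$, because an integer relation $k$ makes $\prod E_i^{k_i}$ constant. Choose $J\subseteq W$ so that $(s_i)_{i\in J}$ is a rational basis for the span of the $s_i$ modulo constants. Thus $\dim\ker R=|J|$.

Let $d$ be the transcendence degree of $\mathbb R(s_i,E_i:i\in J)$ over $\mathbb R$. In characteristic zero, derivations extend to field extensions, so the restrictions of the derivations $\delta$ to this subfield form an $\mathbb F$-space of dimension $d$. Let $e$ be the rank of the linear map $\delta\mapsto\eta_J(\delta)$, and let $\Delta$ be its kernel.

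The set $\Delta$ contains $d/dt$, so its field of constants is $\mathbb R$. The restriction of $\delta\in\Delta$ is determined by $(\delta s_i)_{i\in J}$, so the rank in Theorem 5 equals $d-e$. That theorem gives $d\ge|J|+d-e$, whence $e=|J|$. Thus the vectors $\eta(\delta)$ fill $\ker R\subseteq\mathbb F^W$. By Step 1, $\gamma^{\mathsf T}=\phi^{\mathsf T}R$ for some vector $\phi$ over $\mathbb F$.

*Step 3: genericity.* The matrix $R\,A[W,S]$ has left null vector $\phi$ and right null vector $y'$. Suppose that $\gamma_i\ne0$ for some $i\in L$. Since $s_i'\neq0$, there is a $j\in S$ with $a_{ij}y_j'\ne0$.

Column $i$ of $R$ is not annihilated by $\phi$, so it lies outside the column space of $R\,A[W,S]$. The $j$th unit row does not annihilate $y'$, so it lies outside the row space. Changing $a_{ij}$ adds a multiple of the product of this column and this row, and therefore raises the rank. This contradicts genericity. So $\gamma_i=0$ for all $i\in L$, and $c=0$. ∎

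### Proof of Theorem 1(b)

*The reachable manifold.* Assume that a closed loop simulates an equation of order $n$. We use only the initial condition $\mathbf z(0)=0$ and piecewise constant inputs.

**Lemma 7.** *There is a manifold $\mathcal M$ with smooth vector fields $F,g$ and smooth functions $x_j$ ($j\in V\cup I$), $\xi_1,\dots,\xi_q$, and $z_1,\dots,z_{n+1}$ such that*

$$\begin{aligned}
Fx_i&=-\lambda_ix_i+\sigma(s_i),& gx_i&=0 &&(i\in V),\\
Fz_k&=z_{k+1},& gz_k&=0 &&(k\le n),
\end{aligned}$$

*and $gz_{n+1}=1$. Moreover, $dz_1,\dots,dz_n$ lie in the span of the $dx_i$ ($i\in V$) and $d\xi_1,\dots,d\xi_q$.*

*Proof.* Work in the space of tuples $(x,\xi,\mathbf z,u)$. Let $F$ be the joint vector field of the closed loop and Equation 2, with $u'=0$, and let $g=\partial/\partial u$. Put $x_r=K_r$ for $r\in I$, $z_k=z^{(k-1)}$ for $k\le n$, and $z_{n+1}=G(\mathbf z)+u$. The stated identities hold.

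Choose $0<\tau_0\le\tau$ so that every admissible input keeps $|\mathbf z|<\rho$ until time $\tau_0$. Apply input values $u_1,\dots,u_k\in(-\rho,\rho)$ for positive durations with sum less than $\tau_0$, and then set the input to a value $u\in(-\rho,\rho)$. The resulting tuple is a smooth function of the values and durations.

Choose $k$ and a parameter point at which the rank of this function is largest, over all choices. The image of a small neighborhood is a submanifold $\mathcal M$. The field $g$ is tangent to it, since $u$ is a parameter. So is $F$, since otherwise appending a short input segment would increase the rank.

Two points of $\mathcal M$ with the same $(x,\xi)$ produce the same output when continued with input zero. Hence they have the same $\mathbf z$. On an open subset where $(x,\xi)$ has constant rank, this gives the last assertion. ∎

We may replace $\mathcal M$ by any nonempty open subset. So assume that every subfamily of the finitely many forms $dx_j,d\xi_l,ds_i,dz_k$ has constant rank. For $W\subseteq V$, define at each point

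$$X_W=\operatorname{span}\{dx_i:i\in W\},\qquad Z_j=\operatorname{span}\{dz_1,\dots,dz_j\},\qquad Z=Z_{n+1},$$

$$C(W)=\Big\{c\in\mathbb R^W:\sum_{i\in W} c_i\,dx_i\in Z\Big\}.$$

When $W$ is fixed, write $U_j=X_W+Z_j$.

**Lemma 8.** *If $0\le j\le n$ and $ds_i\in U_j$ for all $i\in W$, then $dz_{j+1}\notin U_j$.*

*Proof.* Otherwise $U_j$ contains the Lie derivative along $F$ of each of its generators, and so is invariant under this derivative. Since it contains $dz_{j+1}$, it then contains $dz_{n+1}$. But $U_j$ annihilates $g$, whereas $gz_{n+1}=1$. ∎

Taking $W=\emptyset$ shows that the $dz_k$ are independent. Call $W$ *closed* if $ds_i\in X_W$ for all $i\in W$. For closed $W$, Lemma 8 gives $X_W\cap Z=0$.

By Lemma 7, $\dim(X_V\cap Z)\ge n-q$. The map $c\mapsto\sum c_i\,dx_i$ sends $C(V)$ onto $X_V\cap Z$, and it vanishes on $C(W)$ if $W$ is closed. Therefore

$$\dim C(V)-\dim C(W)\ge n-q\qquad\text{for every closed }W. \tag{5}$$

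*Removing one layer.* The next lemma applies Lemma 6 to the closed loop.

**Lemma 9.** *Suppose that $W$ is not closed, and let $S=(V\cup I)\setminus W$. There is a partition $W=L\sqcup W'$ with $L\ne\emptyset$ such that the following statements hold on a nonempty open subset of $\mathcal M$, where $C$ is the projection of $C(W)$ to $\mathbb R^L$.*

*(i) $ds_i\in X_W+Z$ for all $i\in W'$.*

*(ii) $\sum_Lc_i\sigma'(s_i)\,ds_i\in X_W+Z$ for all $c\in C$.*

*(iii) Implication (4) holds.*

*Proof.* Let $j\le n+1$ be the largest index for which

$$L=\{i\in W:ds_i\notin U_j\}$$

is nonempty, and put $W'=W\setminus L$. Then (i) holds.

Put $j'=\min(j,n)$. We claim that $dz_{k+1}\notin U_k$ for $j'\le k\le n$. For $k=n$, evaluate on $g$. For $k=j\le n$, use the maximality of $j$. For $k>j$, use Lemma 8. Hence each $c\in C(W)$ satisfies a relation

$$\sum_{i\in W}c_i\,dx_i=\sum_{k\le j'}e_k\,dz_k.$$

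The map $\pi=(x_W,z_1,\dots,z_j)$ has constant rank, so locally its image is a submanifold. The relations above are precisely the covectors that annihilate the tangent space of this image. They are therefore the same at all points of a local fiber of $\pi$. Evaluating one of them on $F$ gives, throughout the fiber,

$$\sum_{i\in W}c_i\big(-\lambda_ix_i+\sigma(s_i)\big)=\sum_{k\le j'}e_kz_{k+1}.$$

The functions $x_W,z_1,\dots,z_j$ and $s_i$ ($i\in W'$) are constant on the fiber. Thus

$$\sum_{i\in L}c_i\sigma(s_i)=\text{const}+e_jz_{j+1} \tag{6}$$

on the fiber, where the last term is absent if $j=0$ or $j=n+1$. The forms that vanish on the tangent space of the fiber are those in $U_j$, so differentiating (6) proves (ii).

No $ds_i$ with $i\in L$ vanishes on this tangent space. Hence the fiber contains a curve with $s_i'(0)\ne0$ for all $i\in L$. Apply Lemma 6 with $y=x_S$, absorbing the constant contribution of $x_W$ into the $\theta_i$. It gives a point at which (iii) holds. The space $C$ varies smoothly and has constant dimension $\dim C(W)-\dim C(W')$, so (iii) also holds near that point. ∎

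Apply Lemma 9 repeatedly, shrinking $\mathcal M$ each time, until a closed set is reached. The empty set is closed, so we obtain

$$V=W_0\supsetneq W_1\supsetneq\dots\supsetneq W_\nu.$$

Fix a point of the final $\mathcal M$. Put $S_k=(V\cup I)\setminus W_k$ and $L_k=W_{k-1}\setminus W_k$. Let $C_k$ be the projection of $C(W_{k-1})$ to $\mathbb R^{L_k}$, and set

$$\ell_k=\dim C_k,\qquad r_k=\operatorname{rank}A[W_k,S_{k-1}].$$

Since $\ell_k=\dim C(W_{k-1})-\dim C(W_k)$, inequality (5) gives $\sum_k\ell_k\ge n-q$.

*From relations to paths.* The number $r_k$ bounds how many disjoint paths can jump over layer $L_k$. We show that at least $\ell_k$ more paths than this reach $W_{k-1}$.

**Lemma 10.** *For $1\le k\le\nu$, there are $r_k+\ell_k$ disjoint paths from $I$ to $W_{k-1}$.*

*Proof.* Define subspaces of $\mathbb R^{S_k}$ by

$$P_k=\Big\{p\in\operatorname{rowspace}A[W_k,S_k]:\sum_{j\in S_k}p_j\,dx_j\in X_{W_k}+Z\Big\}\qquad(k\ge0),$$

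$$Q_k=\operatorname{rowspace}A[W_k,S_{k-1}]\oplus C_k\subseteq\mathbb R^{S_{k-1}}\oplus\mathbb R^{L_k}\qquad(k\ge1).$$

Then $\dim Q_k=r_k+\ell_k$. Define $\Phi_k:\mathbb R^{S_k}\to\mathbb R^{S_{k-1}}$ by

$$\Phi_k(p,c)=p+\sum_{i\in L_k}c_i\sigma'(s_i)\,a_i^{S_{k-1}}.$$

Since $ds_i\equiv\sum_{j\in S_{k-1}}a_{ij}\,dx_j$ modulo $X_{W_{k-1}}$, parts (i) and (ii) of Lemma 9 give $\Phi_k(Q_k)\subseteq P_{k-1}$. By part (iii), $\Phi_k$ is injective on $Q_k$.

We prove the following statement by induction: *there are disjoint paths inside $S_k$, starting in $I$, with a set $J$ of endpoints such that the coordinate projection $P_k\to\mathbb R^J$ is injective.* For $k=0$, take $J=I$ and paths with one vertex.

Given such a set $J$ for $k-1$, choose $J_1\subseteq J$ so that $\Phi_k(Q_k)$ projects isomorphically onto $\mathbb R^{J_1}$. By the Cauchy–Binet formula, there is a set $J_2\subseteq S_k$ of the same size such that $Q_k$ projects isomorphically onto $\mathbb R^{J_2}$ and the minor of $\Phi_k$ indexed by $J_1,J_2$ is nonzero.

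A nonzero term of this minor is a bijection between $J_2$ and $J_1$. It pairs each vertex of $J_2\cap S_{k-1}$ with itself, and each vertex of $J_2\cap L_k$ with one of its in-neighbors. So the paths ending in $J_1$ extend to disjoint paths inside $S_k$ ending in $J_2$.

Now let $(p,c)\in P_k$ vanish on $J_2$. Then $(p,0)\in Q_k$ vanishes on $J_2$, so $p=0$. The definition of $P_k$ now gives $\sum_{L_k}c_i\,dx_i\in X_{W_k}+Z$, that is, $c\in C_k$. Hence $(0,c)\in Q_k$, and $c=0$. This completes the induction.

Finally, the row space of $A[W_{k-1},S_{k-1}]$ contains $\Phi_k(Q_k)$, and so projects onto $\mathbb R^{J_1}$. Thus $A[W_{k-1},J_1]$ has rank $|J_1|=r_k+\ell_k$. A matching of $J_1$ into $W_{k-1}$ extends the paths inside $S_{k-1}$ that end in $J_1$, as required. ∎

*Completion of the proof.* The sets of neurons that admit a linking are the independent sets of a matroid [14]. Choose a maximal independent subset of $W_\nu$, and extend it successively to maximal independent subsets of $W_{\nu-1},\dots,W_0$. By Lemma 10, the resulting set $O$ satisfies

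$$|O\cap W_{k-1}|\ge r_k+\ell_k\qquad(1\le k\le\nu).$$

Take any linking to $O$. Each of its paths that ends in $W_{k-1}$ has an edge from $S_{k-1}$ to $L_k\cup W_k$. Choose one such edge on each of these paths. The chosen edges that end in $W_k$ form a matching, so by genericity there are at most $r_k$ of them. The linking therefore contains at least $\ell_k$ neurons of $L_k$. Summing over the disjoint layers gives

$$D\ge\operatorname{dist}(O)\ge\sum_k\ell_k\ge n-q.\qquad∎$$

*Proof of Corollary 3.* Suppose that the errors tend to zero along a sequence. By the Arzelà–Ascoli theorem, we may assume that the initial states converge and that $K,\kappa,h$ converge with all derivatives, uniformly on compact sets. On a common short time interval, the solutions converge for every admissible input. The limit is an exact simulation from $\mathbf z(0)=0$, which the preceding proof excludes. ∎

### Proof of Theorem 1(a)

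*Chains of integrators.* A *chain of length $d$* consists of a smooth submersion $T:(\mathbb R^N,0)\to(\mathbb R^d,0)$ and a smooth feedback $v=k(x,\mu)$, both defined near zero, such that $k(0,0)=0$ and the closed loop satisfies

$$T_1'=T_2,\quad\dots,\quad T_{d-1}'=T_d,\quad T_d'=\mu.$$

**Lemma 11.** *If a circuit of the form (1) or (3) has a chain of length $d$, then statement (a) of Theorem 1 holds for all $n\le d+q$.*

*Proof.* Use the internal variables as $q$ further integrators at the input of the chain, and regard them as part of the state. The chain now has length $d+q$. The function $(1+d/dt)^{d+q-n}T_1$ and its first $n-1$ derivatives are independent linear combinations of the $T_i$. After subtracting a linear combination of the $T_i$ from the input, they form a chain $\tilde T$ of length $n$, with a new input $\tilde\mu$. Set

$$\tilde\mu=\varepsilon\big(G(\tilde T/\varepsilon)+u\big),\qquad h=\tilde T_1/\varepsilon.$$

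Start at a state of norm $O(\varepsilon)$ with $\tilde T=\varepsilon\mathbf z(0)$. Then $\tilde T=\varepsilon\mathbf z$ while the solution stays in the domain of the chain. As long as $|\mathbf z|,|u|\le\rho$, we have $\tilde\mu=O(\varepsilon)$, and Gronwall's inequality keeps the state $O(\varepsilon)$ up to time $\tau$. So for small $\varepsilon$ the solution stays in the domain. Smooth cutoffs extend the feedback and readout to the whole space. ∎

**Lemma 12.** *A circuit of the form (1) with generic weights has a chain of length $D$.*

*Proof.* Assume $D>0$, and choose $O$ with $\operatorname{dist}(O)=D$. Keep only the lines used by one shortest linking to $O$, and set the others to zero. Distances now refer to the reduced diagram, and $m=|I|=|O|$. Write

$$O=\{o_1,\dots,o_m\},\qquad O_l=\{o_1,\dots,o_l\},\qquad p_l=\operatorname{dist}(O_l).$$

Adding a neuron to a set increases its distance by at least one, so $0=p_0<p_1<\dots<p_m=D$. Consider the following $N+m+1$ equations for the unknown functions $x,v,z$:

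$$x_i'+\lambda_ix_i-\sigma(s_i)=0\ \ (i\in V),\qquad x_{o_l}-z^{(p_{l-1})}=0\ \ (1\le l\le m),\qquad z^{(D)}-\mu=0. \tag{7}$$

*Step 1: assignments.* Let $\operatorname{ord}(\mathcal E,y)$ be the highest order of derivative of the unknown $y$ in the equation $\mathcal E$, or $-\infty$ if $y$ is absent. The *value* of a bijection between equations and unknowns is the sum of these orders.

Let $O'\subseteq V$ and $I'\subseteq I$ have equal size. A bijection of finite value from the neuron equations to the unknowns indexed by $(V\setminus O')\cup I'$ pairs each neuron with itself or with an in-neighbor. Following it backward from $O'$ traces a linking from $I'$. Only neurons paired with themselves contribute to the value. Hence:

($*$) The value is at most $N-\operatorname{dist}(O')$. Equality holds exactly when the bijection consists of a shortest linking, with every other neuron paired with itself.

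In particular, the largest value for system (7) is $(N-D)+D=N$.

Now assign artificial orders in the last equation: 1 for each neuron variable $x_j$, and 0 for each $v_r$. This does not increase the largest value. Indeed, a bijection that uses an artificial entry pairs $z$ with the equation for some $o_l$, which contributes $p_{l-1}$. There are two cases.

- If it uses $x_j$, apply ($*$) to $O'=(O\setminus\{o_l\})\cup\{j\}$, whose distance is at least $p_{l-1}+1$.
- If it uses $v_r$, apply ($*$) to $O'=O\setminus\{o_l\}$, whose distance is at least $p_{l-1}$.

In both cases the total is at most $N$.

By duality for the assignment problem [15], there are integers $\alpha_{\mathcal E},\beta_y$ with

$$\beta_y-\alpha_{\mathcal E}\ge\operatorname{ord}(\mathcal E,y),\qquad\sum_y\beta_y-\sum_{\mathcal E}\alpha_{\mathcal E}=N,$$

where the artificial orders are included. Equality holds along every bijection of value $N$. Normalize so that $\alpha=0$ for the last equation. The artificial entries give $\beta_{x_j}\ge1$ for $j\in V$ and $\beta_{v_r}\ge0$ for $r\in I$. Equality along an optimal bijection of the original system then gives $\beta_z=D$ and $\alpha_{\mathcal E}\ge0$ for all $\mathcal E$.

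*Step 2: reduction to a differential equation.* Following [13], differentiate each equation $\mathcal E$ exactly $\alpha_{\mathcal E}$ times. The input $\mu$ is not differentiated. The Jacobian with respect to the highest derivatives $y^{(\beta_y)}$ is

$$\mathcal J=\big(\partial\mathcal E/\partial y^{(\beta_y-\alpha_{\mathcal E})}\big),$$

where entries of negative order are zero. By ($*$), its determinant at the origin is a signed sum, over the shortest linkings to $O$, of the products of their weights. These are distinct monomials, so the determinant is nonzero.

The implicit function theorem now expresses the highest derivatives as smooth functions of $\mu$ and $Y=(y^{(k)})_{k<\beta_y}$. This defines a differential equation for $Y$ with input $\mu$.

The equations $\mathcal E^{(k)}=0$ with $k<\alpha_{\mathcal E}$ involve only $Y$. Grouped by $\alpha_{\mathcal E}-k$, they have a block triangular Jacobian. Each diagonal block consists of rows of $\mathcal J$ with some zero columns omitted, so the equations are independent at the origin. They define a manifold $\mathcal N$ of dimension $\sum\beta_y-\sum\alpha_{\mathcal E}=N$. It is invariant, since the time derivative of $\mathcal E^{(k)}$ is $\mathcal E^{(k+1)}$. Trajectories on $\mathcal N$ solve (7), and $x_1,\dots,x_N,z,\dots,z^{(D-1)}$ are components of $Y$.

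*Step 3: the firing rates are coordinates on $\mathcal N$.* Take a tangent vector to $\mathcal N$ at the origin whose $x$-component is zero. It generates a solution of the linearization of (7) with $\mu=0$ and $x(0)=0$. All its components are exponential polynomials, and $z$ is a polynomial of degree less than $D$. We must show that this solution vanishes.

Take Laplace transforms, with variable $\omega\to\infty$. With $A=(a_{ij})_{i,j\in V}$ and $B=(b_{ir})$, we have

$$\hat x=H\hat v,\qquad H=(\omega+\Lambda-A)^{-1}B,\qquad\hat v=O(\omega^{-1}).$$

By the Schur complement formula, $\det(\omega+\Lambda-A)\det H[O',I']$ is, up to sign, the determinant formed by the columns $V\setminus O'$ of $\omega+\Lambda-A$ and the columns $I'$ of $B$. Thus ($*$) gives

$$\det H[O',I']=O\big(\omega^{-\operatorname{dist}(O')}\big). \tag{8}$$

By genericity, this order is exact if $I'$ is the starting set of a shortest linking to $O'$ (compare [9,10]).

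Suppose that $z\ne0$. Let $a$ be the least integer with $z^{(a)}(0)\ne0$, and choose $l$ with $p_{l-1}\le a<p_l$. For $b\le l$, the transform $\hat x_{o_b}$ has exact order $\omega^{p_{b-1}-a-1}$. Let $I'$ be the starting set of a shortest linking to $O_{l-1}$, and put

$$\Theta=\det\big(H[O_l,I']\ \big|\ \hat x_{O_l}\big).$$

Substituting $\hat x=H\hat v$ and using (8) gives $\Theta=O(\omega^{-p_l-1})$.

Now expand $\Theta$ along its last column. The term $b=l$ has exact order $\omega^{-a-1}$. Each term with $b<l$ has smaller order, because $\operatorname{dist}(O_l\setminus\{o_b\})\ge p_{b-1}+1$. Hence $a\ge p_l$, a contradiction.

So $z=0$ and $x_O=0$. Since $\det H[O,I]\ne0$, it follows that $v=0$ and $x=0$.

*Step 4: the chain.* By Step 3, near the origin $T=(z,\dots,z^{(D-1)})$ is a smooth function of $x$, and $v$ is a smooth function of $(x,\mu)$. They satisfy the chain equations. In the linearized closed loop, the input $\mu$ can steer $dT(0)x$ from zero to any vector of $\mathbb R^D$. Thus $T$ is a submersion near zero. ∎

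Lemmas 11 and 12 prove Theorem 1(a).

*Infinite time.* Consider an eigenvalue of the linearized dynamics on $\tilde T=0$ with $\tilde\mu=0$. If the corresponding exponential solution has $T_1\ne0$, the eigenvalue is $-1$. Otherwise $x_O=0$, and the eigenvalue is a root of the nonzero polynomial $\det(\omega+\Lambda-A)\det H[O,I]$, where $O$ and $I$ are as in Lemma 12 (both empty if $D=0$). Adding a constant to all $\lambda_i$ shifts these roots to the left by that constant. If the constant is large enough, then in local coordinates $(\tilde T,\chi)$ we have

$$\chi'=M\chi+O\big(|\tilde T|+|\tilde\mu|+|\chi|^2\big),$$

where all eigenvalues of $M$ have negative real part. By variation of constants, the bound $O(\varepsilon)$ in Lemma 11 then holds for all time. ∎

### Proof of Theorem 2

*Part (a).* Regard the $m$ driven neurons as internal variables of the feedback. The other neurons form a circuit of the form (1), whose lines are the driven neurons. If this circuit has linking depth $D'$, then Theorem 1(b) shows that simulation requires $n\le D'+m+q$.

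Choose $O'$ attaining $D'$, and add to it the driven neurons not used by one shortest linking. The resulting set has $m$ elements and admits a linking in the original diagram. Every such linking uses all $m$ driven neurons as first vertices after the lines, so its length is at least $m+D'$. Hence $D'+m\le D$, and simulation requires $n\le D+q$.

Conversely, take the circuit (1) with the same $A$, the same wiring, and generic line weights $\tilde b_{ir}$. Any feedback $\tilde v$ for it is reproduced in Equation 3 by setting

$$b_{ir}v_r=\sigma\big((Ax)_i+\tilde b_{ir}\tilde v_r\big)-\sigma\big((Ax)_i\big)$$

for each line $r$ and its neuron $i$. So Theorem 1(a) applies.

*Part (b).* Let $P$ be an $(N-m)\times N$ matrix whose kernel is the image of $B$, and put $l=\min(m,N-m)$. Almost every $A$ has the following properties:

1. $RAB$ is invertible for every rational $m\times N$ matrix $R$ of rank $m$.
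2. $P(A-\Lambda)B$ has rank $l$.

Choose linear coordinates $(y,w)$ with $w=Px$, in which the circuit reads

$$y'=\psi(y,w)+v,\qquad w'=\varphi(y,w).$$

By property 2, after renumbering, $(\varphi_1,\dots,\varphi_l,y_{l+1},\dots,y_m)$ has invertible Jacobian with respect to $y$ at zero. So the feedback can prescribe the derivatives of these $m$ functions. In the list

$$w_1,\varphi_1,\dots,w_l,\varphi_l,y_{l+1},\dots,y_m,$$

set each of these derivatives equal to the next entry, and the last equal to $\mu$. This gives a chain of length $m+l=\min(N,2m)$, and Lemma 11 applies.

Conversely, suppose that an equation of order $n$ is simulated. Lemma 7 holds with the vector field of Equation 3. The $dz_k$ are independent as before, so $n\le N+q$.

Put $U_j=\operatorname{span}(dw)+Z_j$, and shrink $\mathcal M$ so that all subfamilies of $dx,dw,dz$ have constant rank. Since $Fw$ is a function of $x$, the proof of Lemma 8 shows that $dz_{j+1}\notin U_j$ whenever $j\le n$ and $U_j$ contains $dx_1,\dots,dx_N$. If $U_0$ contains these forms, then $n\le q$. Otherwise let $j$ be the largest index for which $U_j$ misses one of them.

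By Lemma 7, the space

$$C=\{c\in\mathbb R^N:c^{\mathsf T}B=0,\ c\cdot dx\in Z\}$$

has dimension at least $n-m-q$. Repeat the derivation of (6) with $\pi=(w,z_1,\dots,z_j)$. It gives a curve $x(t)=x^0+By(t)$ in a fiber, with $y'(0)\ne0$, along which

$$c\cdot\big(-\Lambda x+\sigma(Ax)\big)=\text{const}+e_jz_{j+1}\qquad(c\in C),$$

with the same convention for the last term. Hence the left side is constant for all $c$ in a subspace of dimension $d\ge\dim C-1$.

Pass to Taylor series, and put $s=Ax$ and $E_i=\exp(2s_i)$. Let $k\ge1$ be the dimension of the real span of the coefficient vectors of $y'$. By property 1, there are at most $m-k$ independent rational relations among the $s_i$ modulo constants. Theorem 5 with $\Delta=\{d/dt\}$ gives

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y,E)\ge N-(m-k)+1.$$

On the other hand, this field is generated by $y$ and the $\sigma(s_i)$. The field $\mathbb R(y)$ has transcendence degree at most $k$, and over it the $\sigma(s_i)$ satisfy $d$ independent affine relations. So the transcendence degree is at most $k+N-d$. Thus $d\le m-1$, and

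$$n-m-q\le\dim C\le m.$$

Together with $n\le N+q$, this gives $n\le\min(N,2m)+q$. ∎

## References

1. Maass W, Joshi P, Sontag ED (2007) Computational aspects of feedback in neural circuits. PLoS Comput Biol 3: e165.
2. Grigoryeva L, Ortega JP (2018) Echo state networks are universal. Neural Networks 108: 495–508.
3. Gonon L, Grigoryeva L, Ortega JP (2023) Approximation bounds for random neural networks and reservoir systems. Ann Appl Probab 33: 28–69.
4. Marino R (1986) On the largest feedback linearizable subsystem. Systems Control Lett 6: 345–351.
5. Sun Z, Xia X (1997) On nonregular feedback linearization. Automatica 33: 1339–1344.
6. Sluis WM (1993) A necessary condition for dynamic feedback linearization. Systems Control Lett 21: 277–283.
7. Rouchon P (1994) Necessary condition and genericity of dynamic feedback linearization. J Math Systems Estim Control 4(2).
8. Daoutidis P, Kravaris C (1992) Structural evaluation of control configurations for multivariable nonlinear processes. Chem Eng Sci 47: 1091–1107.
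9. van der Woude JW (1991) On the structure at infinity of a structured system. Linear Algebra Appl 148: 145–169.
10. Commault C, Dion JM, Perez A (1991) Disturbance rejection for structured systems. IEEE Trans Automat Control 36: 884–887.
11. Albertini F, Sontag ED (1993) For neural networks, function determines form. Neural Networks 6: 975–990.
12. Ax J (1971) On Schanuel's conjectures. Ann Math 93: 252–268.
13. Pryce JD (2001) A simple structural analysis method for DAEs. BIT 41: 364–394.
14. Perfect H (1968) Applications of Menger's graph theorem. J Math Anal Appl 22: 96–111.
15. Schrijver A (2003) Combinatorial optimization: Polyhedra and efficiency. Berlin: Springer. Chapter 17.
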